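# Testing the winner is nearly valid under any Gaussian correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

With independent p-values, one may reject the null with the smallest p-value whenever $p_{(1)}\le\alpha p_{(2)}$. We ask what this test does when the p-values come from unit-variance Gaussian observations with unknown correlations. For one-sided p-values, its worst-case Type I error over all dimensions, means and correlation matrices is asymptotic to $\alpha\sqrt{2\log(1/\alpha)/\log\log(1/\alpha)}$ as $\alpha\to0$. The inflation is a low-dimensional effect: for fixed $\alpha$, the error is at most $\alpha+o(1)$, uniformly over correlation matrices, as the expected largest null observation diverges. We also show that the corresponding lower confidence bound fails with probability at most $e\alpha\log(1/\alpha)$ when $\alpha\le1/e$, and that the two-sided test needs no correction for marginal error control. The sharp results rest on the Gaussian multi-bubble theorem, which we use to show that unlikely winners tied for first place have almost non-negative correlation on average.

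## 1 Introduction

Conditional inference on winners has a simple form when the data are independent. Sood (2024) showed that, for selectively dominant p-values, it amounts to comparing the smallest p-value with the second smallest. This *ratio test* involves neither the number of candidates nor a covariance matrix. It can therefore be run on any table of z-scores, including correlated ones. This article determines how much can go wrong.

### 1.1 Motivation

Throughout, $X\sim N(\mu,\Sigma)$ in $\mathbb R^n$, where $\Sigma=(\rho_{ij})$ has unit diagonal and may be singular. Write $\bar\Phi=1-\Phi$. We test $H_{0,i}:\mu_i\le0$ with $p_i=\bar\Phi(X_i)$. Let $W$ and $R$ index the winner and the runner-up. For $\alpha\in(0,1)$, the ratio test rejects $H_{0,W}$ when
$$p_{(1)}\le\alpha\,p_{(2)},$$
with the convention $p_{(n+1)}=1$. Its closure rejects the first $m$ ordered nulls when $p_{(j)}\le\alpha p_{(j+1)}$ for every $j\le m$. Inverting the test gives the conditional lower confidence bound (LCB)
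$$\{\theta:\bar\Phi(X_W-\theta)>\alpha\,\bar\Phi(X_R-\theta)\}.$$

Two examples show that dependence matters.

**Example 1 (Arbitrary dependence).** Leave the Gaussian model for a moment. Draw $J$ uniformly from $[n]$ and, independently, $U$ uniformly from $[0,1]$. Set $p_J=U/n$ and $p_i=1/n+(1-1/n)U$ for $i\ne J$. Every p-value is uniform, yet $p_{(1)}/p_{(2)}\le1/n$. Once $n\ge1/\alpha$, the test always rejects.

**Example 2 (Opposite observations).** If $n=2$, $\mu=0$ and $X_2=-X_1$, the Type I error is $2\alpha/(1+\alpha)$.

So Gaussian dependence can nearly double the error, and general dependence can multiply it by $n$. Can Gaussian dependence do the latter? If it could, the test would lose its main attraction, which is freedom from an explicit multiplicity correction. Define
$$\mathrm{Err}(\alpha)=\sup_{n,\mu,\Sigma}P\big(\mu_W\le0,\ p_{(1)}\le\alpha p_{(2)}\big).$$

### 1.2 Our contributions

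**Explicit bounds** (Section 2)**:** For every $n$, $\mu$, $\Sigma$ and integer $k\ge1$, both the Type I error and the LCB's miscoverage are at most $k\alpha^{k/(k+1)}$. For instance, the ratio test with cutoff $0.004$ has level $0.05$ under any Gaussian correlation. Conditional on $W$, the worst-case error is exactly $\sqrt\alpha$. With two-sided p-values, the marginal error is at most $\alpha$.

**The worst case** (Section 3.1)**:** Our main result is that, as $\alpha\to0$,
$$\mathrm{Err}(\alpha)\sim\alpha\sqrt{\frac{2\log(1/\alpha)}{\log\log(1/\alpha)}}.$$
No constant correction suffices, but the required correction grows very slowly. Observations at the vertices of a small regular simplex are asymptotically least favorable.

**High dimensions** (Section 3.2)**:** Let $M$ be the expected largest null observation. For fixed $\alpha$, the Type I error is at most $\alpha+O((\log M)^2/M^2)$ as $M\to\infty$, with no condition on the correlations.

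The last two results concern the test and its closure. For the LCB we do not find the sharp rate: its worst-case miscoverage lies between $\mathrm{Err}(\alpha)$ and $e\alpha\log(1/\alpha)$ for $\alpha\le1/e$.

### 1.3 Related work

The ratio test for independent p-values appears in Goeman and Solari (2024) and Sood (2024), and the closure is from the latter. When $\Sigma$ is known, Lee et al. (2016), Fithian et al. (2017) and Andrews et al. (2024) give exact conditional methods. Zrnic and Fithian (2024) and Shi and Barber (2026) allow unknown dependence by designing different intervals, based on simultaneous inference. Those intervals, unlike the conditional LCB, stay bounded near ties. We know of no earlier dimension-free guarantee for the ratio test under arbitrary Gaussian correlation.

Classical Poisson limits give asymptotic validity for weakly dependent stationary sequences (Leadbetter et al., 1983). Shen (2027) treats general dependent Gaussian vectors, but bounds the chance that the top gap falls in a short interval, whereas we need its upper tail. Our question parallels one asked about the Benjamini–Hochberg procedure, whose worst-case false discovery rate under Gaussian dependence has been placed between the orders $q\sqrt{\log(1/q)}$ and $q\log(1/q)$ (Lei, 2026; Wei, 2026).

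We borrow several tools. Lemma 1 combines the Gaussian regression behind the polyhedral lemma with Rankin's (1955) bound on obtuse vectors. Lemma 2 relies on Milman and Neeman (2022) and resembles the positivity principle for spin glasses (Talagrand, 2003). Lemma A.1 is a one-sided analogue of Šidák's (1967) inequality. Product bounds for tilted half-spaces of this kind are due to Mulgund (2026), building on centered correlation inequalities of Milman, Nakamura and Tsuji. We claim no novelty for that lemma, and include a short proof in the style of Szarek and Werner (1999).

## 2 Error control under any correlation

We begin by discarding the non-nulls. If the ratio test or its closure rejects a true null, then the smallest null p-value is at most $\alpha$ times the second smallest null p-value (read as $1$ if there is only one null). The ratio test therefore also rejects on the sub-vector of nulls. So for marginal upper bounds on either procedure we may assume $\mu\le0$. In particular, $\mathrm{Err}(\alpha)$ is also the worst-case family-wise error rate (FWER) of the closure.

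### 2.1 Moving the winner down

Our basic device is to move the winner down until its p-value has grown by a fixed factor, letting the other observations follow by regression. Put $L=\log(1/\alpha)$ and $Q=-\log\bar\Phi$, which is increasing and strictly convex. For $\ell>0$, define
$$T(y)=Q^{-1}(Q(y)+\ell),\qquad d(y)=T(y)-y>0.$$
Thus $\bar\Phi(T(y))=e^{-\ell}\bar\Phi(y)$.

**Lemma 1 (Transport).** *Fix an integer $k\ge1$, let $\ell=kL/(k+1)$, and let $\theta_j\ge\mu_j$ for all $j$. With an empty minimum equal to one, define*
$$A_j=\Big\{\bar\Phi(X_j-\theta_j)\le\alpha\min_{i\ne j}\bar\Phi(X_i-\theta_j)\Big\},$$
$$B_j=\big\{X_i+(\rho_{ij}+1/k)\,d(X_j-\theta_j)<X_j\ \text{ for all }i\ne j\big\}.$$
*Then at most $k$ of the events $B_j$ can occur together, and*
$$P(A_j)\le e^{-\ell}\,E\big[e^{(\mu_j-\theta_j)d(X_j-\theta_j)};\,B_j\big].$$

*Proof.* Suppose $B_i$ and $B_j$ both occur, with $X_j\le X_i$. Then $B_j$ forces $\rho_{ij}<-1/k$. If $k+1$ of the events occurred, the sum of those $k+1$ observations would have negative variance.

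For the inequality, the residuals $R_i=X_i-\rho_{ij}X_j$ are jointly independent of $X_j$. On $A_j$ we have $Q(X_j-\theta_j)\ge L>\ell$, so $X_j-\theta_j=T(y)$ for a unique $y$. For $i\ne j$, strict convexity gives
$$Q(X_i-\theta_j)\le Q(y)-\ell/k<Q(y-d(y)/k).$$
Hence $R_i+\rho_{ij}(\theta_j+y+d(y))<\theta_j+y-d(y)/k$. These are the inequalities defining $B_j$, evaluated at $X_j=\theta_j+y$.

Finally, put $m=\mu_j-\theta_j$. Since $\phi(T(y))T'(y)=e^{-\ell}\phi(y)$, the substitution $t=T(y)$ turns $\phi(t-m)\,dt$ into $e^{-\ell}e^{md(y)}\phi(y-m)\,dy$. Integrating proves the claim. ∎

Under the null, the exponential weight is at most one. This is selective dominance: a conservative p-value has an increasing density, so moving it toward one can only gain mass.

### 2.2 Tests and confidence bounds

**Theorem 1 (Explicit bounds).** *For all $n$, $\mu$ and $\Sigma$, the LCB's miscoverage and the test's Type I error are each at most*

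1. *$\min_{k\in\mathbb N}k\alpha^{k/(k+1)}$, which is at most $e\alpha\log(1/\alpha)$ when $\alpha\le1/e$;*
2. *$\sqrt\alpha$ conditional on $W$;*
3. *$\alpha$ conditional on $W$, if all $\rho_{ij}\ge0$.*

*Proof.* The ratio $\bar\Phi(X_W-\theta)/\bar\Phi(X_R-\theta)$ is non-decreasing in $\theta$, so a false rejection implies miscoverage. Apply Lemma 1 with $\theta=\mu$. Miscoverage with $W=j$ implies $A_j$, and $P(A_j)\le\alpha^{k/(k+1)}P(B_j)$.

Summing over $j$ gives the first claim, where $k=\lfloor L\rfloor$ yields the logarithmic form. If all $\rho_{ij}\ge-1/k$, then $B_j\subset\{W=j\}$. Taking $k=1$ and $k\to\infty$ gives the other two claims. ∎

**Example 3 (The conditional bound is sharp).** Let $X_1\sim N(0,1)$ and $X_2=m-X_1$. Given $W=1$, the overshoot $(m/2)(X_1-m/2)$ converges in law to a standard exponential $\xi$ as $m\to\infty$. The ratio $p_1/p_2$ then converges in law to $e^{-2\xi}$, so the conditional error tends to $\sqrt\alpha$.

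For two-sided testing, symmetry removes the marginal inflation. The proof is in Appendix B.1.

**Proposition 1 (Two-sided p-values).** *For the nulls $\mu_i=0$ and p-values $p_i=2\bar\Phi(|X_i|)$, the ratio test has Type I error at most $\alpha$, and its closure has FWER at most $\alpha$, for all $n$, $\mu$ and $\Sigma$.*

## 3 How large can the error be?

### 3.1 The worst case

**Theorem 2 (Sharp inflation).** *Let $\Lambda=\sqrt{2L/\log L}$, where $L=\log(1/\alpha)$. As $\alpha\to0$,*
$$\mathrm{Err}(\alpha)=(1+o(1))\,\alpha\Lambda .$$
*The lower bound is attained with $\mu=0$, $\rho_{ij}=-1/(n-1)$ for $i\ne j$, and a suitable $n\sim\Lambda$.*

The lower bound has a simple explanation. An observation that is significant at level $\alpha$ has size about $\sqrt{2L}$. In the simplex, it pushes every competitor down by about $\sqrt{2L}/n$. When this exceeds $\sqrt{2\log n}$, the competitors all have p-values near one, and each of the $n$ observations contributes a full $\alpha$ to the error. This happens for $n$ up to about $\Lambda$.

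The difficulty is to show that nothing does better. In a large configuration the leading observations form a random set, and its members might be negatively correlated even though typical pairs are not. The next lemma limits this possibility.

Let $Z\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, fix $\nu\in\mathbb R^n$, and let $J$ maximize $\nu_j+Z_j$. For $i\ne j$, define the *tie density* $w_{ij}$ as the density of $(\nu_i+Z_i)-(\nu_j+Z_j)$ at zero, multiplied by the conditional probability, given this tie, that $i$ and $j$ share first place. Note that $w_{ij}=w_{ji}$. Write $\rho^-=\max(-\rho,0)$.

**Lemma 2 (Correlation at ties).** *If $P(J=j)\le q\le1/400$ for every $j$, then for every $\varepsilon\ge0$,*
$$\sum_{i\ne j}w_{ij}\big(-\rho_{ij}+\varepsilon\rho_{ij}^-\big)\le4\sqrt q+\varepsilon^2\,E\max_jZ_j .$$

At $\varepsilon=0$ this reads $\sum w_{ij}\rho_{ij}\ge-4\sqrt q$, in every dimension. Log-concavity converts it into a bound on events like those in Lemma 1.

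**Proposition 2 (Unlikely winners do not accumulate).** *Let $X\sim N(\mu,\Sigma)$, $\delta>0$, $\varepsilon\ge0$ and $q\le1/400$. Suppose the events $E_j$ satisfy $P(E_j)\le q$, and that on $E_j$,*
$$X_i+\rho_{ij}\delta_j<X_j\quad\text{for all }i\ne j,$$
*where $\delta_j$ is a random number in $[\delta,(1+\varepsilon)\delta]$. Then*
$$\sum_jP(E_j)\le\exp\Big\{4\delta\sqrt q+\varepsilon^2\delta\,E\max_j(X_j-\mu_j)\Big\}.$$

To prove Theorem 2, we split the indices according to the probability of their transported event. Proposition 2 and Gaussian concentration show that the unlikely ones contribute only $O((L\log L)^{1/4})$ to the inflation factor. The remaining indices number at most $L^3$, and a direct comparison shows that they cannot beat the simplex. Appendices B.2–B.6 give the details.

Theorem 2 is asymptotic in a slowly growing quantity. To calibrate a test at a conventional level, one should use Theorem 1.

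### 3.2 High dimensions restore validity

The least favorable configuration has very few coordinates. When there are effectively many nulls, the inflation disappears.

**Theorem 3 (Asymptotic validity).** *Fix $\alpha\in(0,1)$. There are constants $C_\alpha$ and $M_\alpha$ such that, for all $n$, $\mu$ and $\Sigma$ with $M=E\max_{i:\mu_i\le0}X_i\ge M_\alpha$, the Type I error of the ratio test and the FWER of its closure are at most*
$$\alpha+C_\alpha\frac{(\log M)^2}{M^2}.$$

By Gaussian concentration, $M\to\infty$ exactly when the smallest null p-value tends to zero in probability. Thus the ratio test is asymptotically valid whenever the need for a multiplicity correction grows without bound. No mixing, eigenvalue or sign condition is required. The limit $\alpha$ is attained by independent uniform p-values.

## Appendix A: Additional derivations

### A.1 Properties of the transport map

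We use the standard facts $Q'(y)>\max(y,0)$ and $0<Q''<1$. For $y\ge0$ we also have $Q'(y)\le y+1$ and $\bar\Phi(y)\le\frac12e^{-y^2/2}$.

Since $T'(y)=Q'(y)/Q'(T(y))\in(0,1)$, the map $T$ is increasing, $d$ is decreasing, and both are 1-Lipschitz. For $y\ge0$,
$$\frac{\ell}{T(y)+1}\le d(y)\le\min\Big\{\sqrt{2\ell},\frac\ell y\Big\},\qquad 0<-\frac{d'(y)}{d(y)}\le\frac1{T(y)}.\tag{1}$$
Here the bounds involving $\ell$ follow from $\ell=\int_y^{T(y)}Q'$ and $d(y)\le T(0)\le\sqrt{2\ell}$. The last bound follows from $-d'=(Q'(T)-Q'(y))/Q'(T)\le d/T$.

As $\ell\to\infty$, we have $T(0)\sim\sqrt{2\ell}$. Hence $d(y)\sim\sqrt{2\ell}$ uniformly over ranges $|y|=o(\sqrt\ell)$.

### A.2 A one-sided product bound

Let $h=\phi/\Phi$, a decreasing function.

**Lemma A.1.** *If $Z\sim N(0,\Sigma)$ and all $c_i\ge2$, then*
$$P(Z_i\le c_i\text{ for all }i)\ge\prod_i\Phi(c_i)\,e^{-h(c_i)^2}.$$

*Proof.* Write $Z_i=\langle v_i,G\rangle$, with $v_i$ unit vectors and $G$ standard normal in $\mathbb R^n$. Let $\xi\sim N(0,1)$. For closed convex $K$, define
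$$\Psi(K)=\inf_{b\in\mathbb R^n}E[e^{\langle b,G\rangle};G\in K],\qquad\psi(c)=\inf_{a\in\mathbb R}E[e^{a\xi};\xi\le c].$$
Then $\Psi(\mathbb R^n)=1$ and $\Psi(K)\le P(G\in K)$. We claim that, for a unit vector $v$ and $c>0$,
$$\Psi\big(K\cap\{\langle v,\cdot\rangle\le c\}\big)\ge\Psi(K)\,\psi(c).\tag{2}$$
Induction then bounds the probability in the lemma below by $\prod_i\psi(c_i)$.

Fix $b$ and let $f(x)=E[e^{\langle b,G\rangle}1_K(G)\mid\langle v,G\rangle=x]$. This function is log-concave by Prékopa's theorem, and $\int fe^{ax}\phi\ge\Psi(K)$ for every $a$. We must show $\int_{-\infty}^cf\phi\ge\Psi(K)\psi(c)$. If the left side is zero, letting $a\to-\infty$ shows that $\Psi(K)=0$.

Otherwise, choose $f_0(x)=Ae^{\beta x}$ so that $f_0\phi$ and $f\phi$ have the same mass and first moment on $(-\infty,c]$. This is possible because the mean of $N(\beta,1)$ truncated to that half-line ranges over $(-\infty,c)$. By log-concavity, $\{f>f_0\}$ is an interval. Since two moments match, either $f=f_0$ a.e. on $(-\infty,c]$, or this interval has endpoints $-\infty<x_1<x_2<c$. In both cases $f\le f_0$ on $(c,\infty)$.

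In both cases we also have $\int_{-\infty}^c(f-f_0)e^{-\beta x}\phi\le0$. To see this in the second case, subtract from $e^{-\beta x}$ its affine interpolant at $x_1$ and $x_2$. The integral is unchanged and the integrand becomes non-positive. Therefore $\Psi(K)\le\int fe^{-\beta x}\phi\le A$, and
$$\int_{-\infty}^cf\phi=A\,E[e^{\beta\xi};\xi\le c]\ge\Psi(K)\psi(c).$$
This proves (2).

It remains to bound $\psi(c)$ for $c\ge2$. The convex function $\lambda(a)=\log E[e^{a\xi}\mid\xi\le c]$ has $\lambda(0)=0$ and $\lambda'(0)=-h(c)$. For $a\in[0,1]$, putting $x=c-a\ge1$,
$$\lambda''(a)=1-xh(x)-h(x)^2\ge1-h(1)-h(1)^2>1/2.$$
So $\lambda'(1)>0$, the minimum lies in $[0,1]$, and there $\lambda(a)\ge-ah(c)+a^2/4\ge-h(c)^2$. ∎

## Appendix B: Proofs

### B.1 Proof of Proposition 1

As in Section 2, we may assume that all nulls are true, so $\mu=0$. Let
$$g_j(u,x)=P(p_i\ge u\text{ for all }i\ne j\mid p_j=x).$$
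Given $X_j=t$, the other coordinates are Gaussian with mean proportional to $t$ and covariance not depending on $t$. By Anderson's (1955) theorem, the probability of a symmetric box is even in $t$ and non-increasing in $|t|$. So $g_j$ is non-decreasing in $x$. For $\alpha<\alpha'<1$, the error is
$$\alpha\sum_j\int_0^1g_j(u,\alpha u)\,du\le\alpha\sum_j\int_0^1g_j(u,\alpha'u)\,du=\frac{\alpha}{\alpha'}\sum_jP\Big(p_j\le\alpha'\min_{i\ne j}p_i\Big).$$
The last events are disjoint. Let $\alpha'\to1$. ∎

### B.2 Proof of Lemma 2

We first note that, for nonsingular $\Sigma$, every strictly positive probability vector $\pi$ is the law of $J$ for some $\nu$. Indeed, the differentiable convex function $\nu\mapsto E\max_j(\nu_j+Z_j)-\langle\pi,\nu\rangle$ is invariant under common shifts and is at least $(\min_j\pi_j)(\max_j\nu_j-\min_j\nu_j)$. It therefore has a minimizer, and its gradient vanishes there.

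Now let $\pi$ be the law of $J$. Take independent standard normals $\xi_j$, and offsets $\nu^\circ$ whose maximizer $J^\circ$ also has law $\pi$. Put $z=EZ_J$, $z^\circ=E\xi_{J^\circ}$ and $u_{ij}=\sqrt{1-\rho_{ij}}$.

**A perimeter inequality.** Write $Z_i=\langle v_i,G\rangle$. The events $\{J=j\}$ partition $\mathbb R^n$ into polyhedra. The interface between cells $i$ and $j$ has Gaussian area $|v_i-v_j|\,w_{ij}=\sqrt2\,u_{ij}w_{ij}$. The divergence theorem on each cell gives
$$z=\sum_{i\ne j}w_{ij}u_{ij}^2,$$
while the total area of the interfaces is $2^{-1/2}\sum_{i\ne j}w_{ij}u_{ij}$. In the independent model every $u_{ij}=1$, so its total area is $2^{-1/2}z^\circ$. Its cells are the Voronoi cells of the equidistant points $e_j-\nu^\circ$.

The Gaussian multi-bubble theorem (Milman and Neeman, 2022) states the following. Among partitions of $\mathbb R^n$ into $m$ cells of prescribed positive Gaussian measures, with $2\le m\le n+1$, the Voronoi cells of $m$ equidistant points minimize the total Gaussian area of the interfaces. Consequently,
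$$\sum_{i\ne j}w_{ij}u_{ij}\ge z^\circ.\tag{3}$$

**Comparing $z$ and $z^\circ$.** Let $H(y)=\prod_i\Phi(y-\nu_i^\circ)$ and $h_i(y)=h(y-\nu_i^\circ)$, so that $\pi_i=\int h_iH$. Since $J$ and $J^\circ$ have the same law,
$$z-z^\circ\le E\max_i(\nu_i^\circ+Z_i)-E\max_i(\nu_i^\circ+\xi_i)=\int\Big[H(y)-P\big(\max_i(\nu_i^\circ+Z_i)\le y\big)\Big]dy.$$
Let $i^*$ have the largest offset, and define $y^*$ by $h_{i^*}(y^*)=\sqrt q$.

For $y<y^*$, the integrand is at most $H\le q^{-1/2}h_{i^*}H$. This range contributes at most $\sqrt q$.

For $y\ge y^*$, every $h_i(y)\le\sqrt q\le0.05<h(2)$. Lemma A.1 then bounds the integrand by $H\sum_ih_i^2\le\sqrt q\,H\sum_ih_i$. This range also contributes at most $\sqrt q$. Thus
$$z-z^\circ\le2\sqrt q.\tag{4}$$

**Conclusion.** For $u=\sqrt{1-\rho}$, we have $-\rho=2(u^2-u)-(u-1)^2$ and
$$\varepsilon\rho^-\le2\varepsilon u|u-1|\le(u-1)^2+\varepsilon^2u^2.$$
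Hence $-\rho+\varepsilon\rho^-\le2(u^2-u)+\varepsilon^2u^2$. Summing against $w_{ij}$ and using (3) gives the bound $2(z-z^\circ)+\varepsilon^2z$. Now apply (4) and $z\le E\max_jZ_j$. ∎

### B.3 Proof of Proposition 2

Discard the indices with $P(E_j)=0$. We may assume $K=\sum_jP(E_j)>1$, so that $\pi_j=P(E_j)/K\le q$. Let $Z=X-\mu$ and
$$b_j=P\big(Z_i-Z_j<\mu_j-\mu_i+\delta(-\rho_{ij}+\varepsilon\rho_{ij}^-)\text{ for all }i\ne j\big).$$
Then $b_j\ge P(E_j)$, so $\log K\le\sum_j\pi_j\log(b_j/\pi_j)$.

It suffices to bound this sum, for the given $\pi$, when $\Sigma$ is nonsingular. Indeed, the strict inequalities make $b_j$ lower semicontinuous along $(1-t)\Sigma+tI$ as $t\downarrow0$, while $E\max_jZ_j$ is continuous.

Choose $\nu$ so that $J$ has law $\pi$. The distribution function of $(Z_i-Z_j)_{i\ne j}$ is smooth and log-concave. At the point $(\nu_j-\nu_i)_{i\ne j}$, it has value $\pi_j$ and partial derivatives $w_{ij}$. The tangent bound for its logarithm gives
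$$\pi_j\log\frac{b_j}{\pi_j}\le\sum_{i:\,i\ne j}w_{ij}\big[(\mu_j-\nu_j)-(\mu_i-\nu_i)+\delta(-\rho_{ij}+\varepsilon\rho_{ij}^-)\big].$$
Sum over $j$. The terms in $\mu$ and $\nu$ cancel because $w$ is symmetric, and Lemma 2 bounds the rest. ∎

### B.4 A reduction shared by Theorems 2 and 3

Assume $\mu\le0$ and let $M=E\max_iX_i$. Apply Lemma 1 with $\theta=0$ and an integer $k\ge2$. Put $r=3\sqrt{\log k}$ and
$$E_j=B_j\cap\{\mu_jd(X_j)\ge-2\log k\}\cap\big\{|\max_iX_i-M|\le r\big\}.$$
When the second condition fails, the weight in Lemma 1 is below $k^{-2}$. The third fails with probability at most $2k^{-9/2}$, by Gaussian concentration. Since at most $k$ of the $B_j$ occur together,
$$P(\text{reject})\le\alpha e^{L/(k+1)}\Big(\sum_jP(E_j)+\frac3k\Big).\tag{5}$$
On $E_j$ we have $X_i+\rho_{ij}d(X_j)<X_j$ for all $i\ne j$. In particular $\max_iX_i<T(X_j)$, and so
$$X_j\le M+r,\qquad T(X_j)>M-r.\tag{6}$$

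### B.5 Proof of Theorem 3

Restrict to the nulls and take $k=\lceil M^2\rceil$, so $r=O(\sqrt{\log M})$. Implied constants depend only on $\alpha$.

For large $M$, (1) gives $T(M-r-1)<M-r$. By (6), $X_j\in[M-r-1,M+r]$ on $E_j$. By (1), on this interval $d$ takes values in $[\delta,(1+\varepsilon)\delta]$, with $\delta\asymp1/M$ and $\varepsilon=O(r/M)$.

Keep only the indices for which $E_j$ is nonempty. They satisfy $-\mu_j\le2\log k/\delta$, so over these indices $E\max_j(X_j-\mu_j)=O(M\log M)$. Proposition 2 with $q=\bar\Phi(M-r-1)$ gives
$$\sum_jP(E_j)\le\exp\Big\{O(\sqrt q)+O\Big(\frac{r^2}{M^2}\cdot\frac1M\cdot M\log M\Big)\Big\}=1+O\Big(\frac{(\log M)^2}{M^2}\Big).$$
Substituting into (5) completes the proof. ∎

### B.6 Proof of Theorem 2

**Lower bound.** Fix $\eta\in(0,1)$. Take $n=\lfloor(1-\eta)\Lambda\rfloor$, $\mu=0$ and $\rho_{ij}=-1/(n-1)$. With $\ell=L$ and $\theta=0$, the substitution in Lemma 1 gives the identity
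$$P(A_j)=\alpha\,P\big(X_i\le X_j+d(X_j)/(n-1)\text{ for all }i\ne j\big).$$
We have $P(\max_iX_i>\sqrt{\log L})\le n/\sqrt L\to0$. Also $|X_j|\le(\log L)^{1/4}$ with probability tending to one. On that event,
$$X_j+\frac{d(X_j)}{n-1}\ge(1-o(1))\frac{\sqrt{\log L}}{1-\eta}.$$
So $P(A_j)=(1-o(1))\alpha$. The $A_j$ are disjoint, and the error is $(1-o(1))n\alpha$. Let $\eta\to0$ slowly.

**Upper bound.** Use Section B.4 with $k=\lfloor L^2\rfloor$. Then $\ell\sim L$ and $r\sim\sqrt{18\log L}$. All estimates below hold for large $L$, uniformly in $n$, $\mu\le0$ and $\Sigma$. By (5), it suffices to show
$$\sum_jP(E_j)\le(1+o(1))\Lambda.$$
Call $j$ *heavy* if $P(E_j)\ge1/L$, and *light* otherwise. Steps 1–3 treat light indices, and Step 4 treats heavy ones.

**Step 1: each unit window contributes $O(1)$.** For an integer $a\ge0$, let
$$E_{j,a}=E_j\cap\{a\le X_j<a+1\},\qquad K_a=\sum_{j\text{ light}}P(E_{j,a}).$$
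Call $a$ *occupied* if $E_{j,a}$ is nonempty for some light $j$. By (1) and (6), an occupied $a$ lies in $[M-r-1-\sqrt{2L},\,M+r]$. So there are at most $2\sqrt L$ occupied windows.

Fix one, and put $\tau=T(a)\ge\sqrt L$ and $\delta=d(a+1)$. By (1),
$$\frac\ell{\tau+2}\le\delta\le\min\{\tau,\sqrt{2L}\},$$
and on the window $d\in[\delta,(1+\varepsilon)\delta]$ with $\varepsilon=2/\tau$.

Every index with $E_{j,a}$ nonempty has $-\mu_j\le2\log k/\delta\le\tau$. Also $M\le\tau+1+r\le2\tau$ by (6). So $E\max_j(X_j-\mu_j)\le3\tau$ over these indices. Proposition 2, applied to the light ones with $q=1/L$, gives
$$K_a\le\exp(4\sqrt2+12).$$

**Step 2: few windows matter.** Write $X_i(x)=\mu_i+\langle v_i,x\rangle$, and view events as subsets of $\mathbb R^n$ with standard Gaussian measure $\gamma$. Let $F_a=\bigcup_{j\text{ light}}E_{j,a}$, so that $K_a\le k\gamma(F_a)$. Call $a$ *busy* if $\gamma(F_a)\ge L^{-3}$. The windows that are not busy contribute at most $2\sqrt L\,kL^{-3}=o(1)$ in total.

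We use the concentration inequality $\gamma(F)\,\gamma\{\mathrm{dist}(\cdot,F)\ge r\}\le e^{-r^2/4}$ (Maurey, 1991). Since $2\sqrt L\cdot L^3k^{-9/4}<1$, some point is at distance less than $r$ from every busy $F_a$. We can therefore choose points $x_a\in E_{j(a),a}$, one for each busy $a$, whose pairwise distances are below $2r$.

Put $\Delta=4r+2$. If $a$ and $b$ are busy and $b-a\ge\Delta$, then
$$X_{j(b)}(x_a)-X_{j(a)}(x_a)>(b-2r)-(a+1)\ge(b-a)/2.$$
So $j(a)\ne j(b)$. Since $x_a\in B_{j(a)}$ and $d\le\sqrt{2L}$ on $[0,\infty)$,
$$\rho_{j(a)j(b)}<-\frac{b-a}{2\sqrt{2L}}.$$

Take a maximal $\Delta$-separated family of busy windows, of size $m$. Over its ordered pairs, $\sum|a-b|\ge\Delta(m^3-m)/3$. The variance of $\sum_aX_{j(a)}$ is non-negative, which forces $m^2\le1+6\sqrt{2L}/\Delta$. By maximality there are at most $(2\Delta+1)m$ busy windows. Together with Step 1, this gives
$$\sum_{a\ge0}K_a=O\big((L\log L)^{1/4}\big)=o(\Lambda).$$

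**Step 3: negative values contribute $O(1)$.** Suppose $j$ is light and $E_j\cap\{X_j<0\}$ is nonempty. Then $\mu_jd(0)\ge-2\log k$, so $\mu_j\in[-1,0]$ and $P(0\le X_j<1)\ge1/8$. With the residuals from Lemma 1,
$$P(B_j\mid X_j=y)=P\big(R_i<y-\rho_{ij}T(y)-d(y)/k\text{ for all }i\ne j\big).$$
This is non-decreasing in $y$, because $0<T'<1$ and $d'<0$. Hence
$$P(E_j,X_j<0)\le P(B_j\mid X_j=0)\le8\,P(B_j,\ 0\le X_j<1).$$
On the last event, $\mu_jd(X_j)\ge-2\log k$ holds automatically. Summing over such $j$ gives at most $8(K_0+2/k)=O(1)$.

**Step 4: heavy indices cannot beat the simplex.** There are at most $kL\le L^3$ heavy indices. For each of them, $E_j$ meets $\{X_j\le r\}$, so $\mu_j\ge-2\log k/d(r)\ge-1$.

Let $\Omega$ be the event that $|X_i|\le r$ for all heavy $i$. Then $P(\Omega^c)\le2L^3\bar\Phi(r-1)\le1/(4L)$. On $\Omega$, each heavy $j$ has $d(r)\le d(X_j)\le D:=d(-r)$, and both bounds are asymptotic to $\sqrt{2L}$. Since $E_j\cap\Omega$ is nonempty, distinct heavy indices satisfy
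$$\rho_{ij}\le\rho_*:=2r/d(r)=O\big(\sqrt{\log L/L}\big).$$

For $u\in[1/L,1]$, let $\mathcal H_u=\{j:P(E_j)\ge u\}$ and $m=m(u)=|\mathcal H_u|$. Fix $\eta\in(0,1/100)$, and suppose for now that $m\ge L^{1/4}/u$. Put
$$s=\sqrt{2\log(1/u)},\qquad c=(1-\eta)\sqrt{2\log m}.$$
Using $u\ge1/L$ and $L^{1/4}/u\le m\le L^3$,
$$c-s\ge\big(\sqrt{5/2}-\sqrt2-\eta\sqrt6\big)\sqrt{\log L}\ge\tfrac18\sqrt{\log L}.\tag{7}$$

For $j\in\mathcal H_u$, define
$$I_j=\{i\in\mathcal H_u\setminus\{j\}:\rho_{ij}\ge-(c-s)/D\}.$$
The event $E_j\cap\Omega\cap\{X_j\le s\}$ has probability at least $u-1/(4L)-u/2\ge1/(4L)$. On it, every $i\in I_j$ has $X_i<c$, and hence $X_i-\mu_i<c+1$.

By Slepian's (1962) inequality, raising all correlations within $I_j$ to $\rho_*$ can only increase the probability of these last inequalities. Represent the equicorrelated vector as $\sqrt{\rho_*}\,\xi_0+\sqrt{1-\rho_*}\,\xi_i$, and split on whether $\sqrt{\rho_*}\,\xi_0<-1$. This gives
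$$\frac1{4L}\le\Phi\big(-\rho_*^{-1/2}\big)+\exp\Big\{-|I_j|\,\bar\Phi\Big(\frac{c+2}{\sqrt{1-\rho_*}}\Big)\Big\}.$$
The first term on the right is at most $1/(8L)$. Therefore
$$|I_j|\le\log(8L)\,m^{(1-\eta)^2+o(1)}\le m^{1-\eta}.$$

Positive semidefiniteness now yields
$$0\le\frac1m\sum_{i,j\in\mathcal H_u}\rho_{ij}\le1+m^{1-\eta}\rho_*-(m-1-m^{1-\eta})\frac{c-s}{D}.$$
Since $m^{-\eta}D\rho_*=o(1)$, we conclude, uniformly in $u$, that
$$m\le(1+o(1))\frac{D}{c-s}.\tag{8}$$

We draw two consequences. First, (7) and (8) show that $m(u)\le L^{1/4}/u+9\Lambda$ for every $u\in[1/L,1]$, whether or not $m\ge L^{1/4}/u$.

Second, take $u=\eta$. If $m(\eta)\ge\Lambda$, then (8) applies with $c-s\ge(1-\eta-o(1))\sqrt{\log L}$. So in every case $m(\eta)\le(1+o(1))\Lambda/(1-\eta)$.

Because $m(u)$ is non-increasing,
$$\sum_{j\text{ heavy}}P(E_j)=\frac{m(1/L)}L+\int_{1/L}^1m(u)\,du\le L^{1/4}(1+\log L)+9\eta\Lambda+\frac{(1+o(1))\Lambda}{1-\eta}.$$
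Add the light contributions from Steps 1–3. Letting $L\to\infty$ and then $\eta\to0$ completes the proof. ∎
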